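# Selective self density-ratio matching: where to evaluate an unnormalized model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self density-ratio matching fits an unnormalized model by comparing it with a nonparametric density estimate at all $n$ observations. We ask which observations to use when the model can be evaluated at only $m$ points. Although all locations are equally difficult a priori, the choice changes the rate of convergence. For $\nu$-Hölder densities in dimension $d$, a random subsample cannot achieve a mean squared error of smaller order than $m^{-1}n^{-2\nu/(2\nu+d)}$. We propose an estimator that favors observations at which a pilot estimate fluctuates unusually strongly. It improves this error by a power of $\log(n^{d/(2\nu+d)}/m)$, and the power has an elbow at $\nu=d/2$. A matching lower bound holds for all adaptive procedures, including an iterated logarithm at the elbow. As a consequence, a Hölder density can be estimated strictly faster at a point chosen from the data than at a fixed point, and we determine the exact rate.

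## 1 Introduction

Many statistical models are specified by a function $p(x;\theta)$ whose integral is unavailable. Noise contrastive estimation (Gutmann and Hyvärinen, 2012) replaces the integral with auxiliary samples. Score matching (Hyvärinen, 2005) and Stein-type estimators (Liu et al., 2019) remove it by differentiation.

Uehara, Kanamori, Takenouchi and Matsuda (2019) took a third route, extending a discrete method of Takenouchi and Kanamori (2017). Their self density-ratio matching estimator (SDRME) drives the ratio of the model to a density estimate toward one at the observations. They show that it attains the variance of maximum likelihood with an objective of $n$ terms, provided that the density estimate converges faster than $n^{-1/4}$.

In SDRME the observations play two roles: they build the density estimate, and they mark where the model is evaluated. Only the second role is costly when the model is expensive. This suggests the following question. *If the ratio can be matched at only $m$ observations, does it matter which ones are used?*

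One might expect it not to matter. The minimax error of a density estimate has the same order at every point, and choosing a point after seeing the data usually costs a logarithm. We show that the choice instead gains a power of a logarithm, and we find that power. Put
$$
N=n^{d/(2\nu+d)},\qquad L=3+\log(N/m),\qquad v=\frac{n^{-2\nu/(2\nu+d)}}{G(L)},
$$
where
$$
G(L)=\begin{cases}
L^{2\nu/(2\nu+d)}, & \nu<d/2,\\
L^{1/2}(\log L)^{-3/2}, & \nu=d/2,\\
L^{d/(2\nu+d)}, & \nu>d/2.
\end{cases}\tag{1}
$$
Our main result is that the minimax mean squared error with $m\le N$ evaluations is of order $v/m$. At $m\asymp N$ this is the parametric order $1/n$, so the result covers the whole range in which the budget limits the rate for $\theta$. Table 1 compares the approaches.

*Table 1. Order of the mean squared error with $m\le N$ evaluations.*

| Approach | Error |
|---|---|
| Root-$m$ estimator applied to $m$ observations | $m^{-1}$ |
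| Optimal randomized quadrature for the normalizing constant | $m^{-1-2\nu/d}$ |
| All $n$ observations, evaluation at a random subsample (Theorem 3) | at least $m^{-1}n^{-2\nu/(2\nu+d)}$ |
| Proposed estimator (Theorem 1), optimal by Theorem 2 | $m^{-1}n^{-2\nu/(2\nu+d)}/G(L)$ |

Apart from SDRME, the closest earlier work concerns normalizing constants. The quadrature rate is due to Bakhvalov (1959). Delyon and Portier (2016) and Blanchet et al. (2023) study how smoothing accelerates Monte Carlo integration. Gelfand and Dey (1994) average a known density divided by the model over the sample. The candidate's formula (Besag, 1989; Chib, 1995) uses a single evaluation, and Hsiao et al. (2004) discuss where to place it for a given kernel estimator. We know of no earlier minimax rate for a point selected from the data.

The upper bound borrows two ideas. A random exponential tilt has small variance on average, a device from statistical physics (Ghirlanda and Guerra, 1998; see also Eldan, 2020). Selection bias can be removed by pooling over similar cases, as in empirical Bayes (Efron, 2011). The lower bound adapts the van Trees argument (Gill and Levit, 1995). Logarithmic gains also occur for nonsmooth functionals (Lepski et al., 1999), where they come from polynomial approximation.

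## 2 Preliminaries

The sample space is $\mathcal X=[0,1]^d$ with Lebesgue measure. Write $q(x;\tau)=e^{-c}p(x;\theta)$, where $\tau=(c,\theta^\top)^\top$ lies in $\Theta_\tau=[-M,M]^{1+d_\theta}$ and $M>1$. We observe an i.i.d. sample $x_1,\dots,x_n$ from the density $\eta^*=q(\cdot;\tau^*)$. We allow $d_\theta=0$, in which case the task is to estimate the log normalizing constant $c^*$.

Fix $\nu>0$ and $\alpha\in(0,1]$. Let $\mathcal P$ be the class of pairs $(p,\tau^*)$ satisfying the following two conditions.

**Assumption 1.** We have $M^{-1}\le\eta^*\le M$. On every cube of side $h$ in $\mathcal X$, some polynomial of degree at most $\lfloor\nu\rfloor$ approximates $\eta^*$ uniformly within $Mh^\nu$.

**Assumption 2.** The function $\log q$ is continuously differentiable in $\tau$, and for all $x,x'$ and $\tau$,
$$
\|\nabla_\tau\log q(x;\tau)-\nabla_\tau\log q(x';\tau)\|\le M\|x-x'\|^\alpha,
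$$
$$
\int\{\log q(x;\tau)-\log q(x;\tau^*)\}^2\,dx\ge M^{-1}\|\tau-\tau^*\|^2 .
$$

Assumption 1 describes a Hölder class, in the Zygmund sense when $\nu$ is an integer. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(d,d_\theta,\nu,\alpha,M)$. For a probability density $\omega$, we write $\mathrm{Var}_\omega$ for the variance under $\omega$.

### 2.1 Self density-ratio matching and its evaluation cost

Given a density estimate $\hat\eta$, SDRME minimizes a sum of Bregman divergences between the ratios $q(x_i;\tau)/\hat\eta(x_i)$ and one. With the generator $f=-\log$, its loss is
$$
\sum_{i=1}^n\{r_i(\tau)-1-\log r_i(\tau)\},\qquad r_i(\tau)=\hat\eta(x_i)/q(x_i;\tau).\tag{2}
$$

We treat the model as a black box. One *evaluation* at $x$ returns the function $\theta\mapsto p(x;\theta)$, which for an exponential family amounts to $d_\theta+1$ numbers. An *estimator with $m$ evaluations* sees the whole sample and may be randomized. It evaluates the model at up to $m$ points of $\mathcal X$, each chosen measurably from the sample and the earlier answers. Other computation is not counted.

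### 2.2 Projection kernels

Let $\Pi_j$ be the $L^2$ projection onto functions that are polynomials of degree at most $\lfloor\nu\rfloor$ on each dyadic cube of side $2^{-j}$. Its kernel satisfies $|K_j(x,y)|\lesssim2^{jd}$, and it vanishes unless $x$ and $y$ lie in the same cube.

Put $D_j=K_j-K_{j-1}$. For each $x$, the functions $D_j(x,\cdot)$ are mutually orthogonal, and $\int D_j(x,y)^2dy\lesssim2^{jd}$. The bias and noise levels at resolution $j$ are
$$
A_j=2^{-j\nu},\qquad \sigma_j=(2^{jd}/n)^{1/2}.
$$
The projections are uniformly bounded on $L^\infty$, so Assumption 1 gives $\|\eta^*-\Pi_j\eta^*\|_\infty\lesssim A_j$.

## 3 Estimation with selective self density-ratio matching

The idea is to select points at which the bias of an oversmoothed density estimate is nearly constant. The constant may be large, but it is a single number and can be estimated accurately.

Split the sample into three parts of size $n'=\lfloor n/3\rfloor$. The first part defines selection weights, the second estimates the density, and the third supplies the candidates for evaluation.

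Partition $\mathcal X$ into $m_0$ equal dyadic cubes $Q$, with $m_0$ a constant large enough that $M(\operatorname{diam}Q)^\alpha\le(4M)^{-1/2}$. When $d_\theta=0$, take $m_0=1$.

### 3.1 Selection weights

Let $j_0$ be the smallest integer with $A_j/\sigma_j\le L^{1/2}$, and let $j_1$ be the smallest with $A_j/\sigma_j\le L^{-1/2}$. For a small constant $\epsilon>0$, define
$$
S=\sum_{j=j_0}^{j_1}(A_j\sigma_j)^{2/3},\qquad
\bar t_j=\frac{\epsilon\,(A_j\sigma_j)^{1/3}}{\sigma_j}\Big(\frac LS\Big)^{1/2}.\tag{3}
$$
Draw $t_j$ uniformly from $[0,\bar t_j]$, independently for $j_0<j\le j_1$. Draw also a Poisson variable $n_P$ with mean $n'/2$. Using $n_P$ observations of the first part, set
$$
W(x)=\prod_{i=1}^{n_P}\{1+\kappa(x,x_i)\},\qquad
\kappa(x,y)=\frac2{n'}\sum_{j_0<j\le j_1}t_jD_j(x,y).\tag{4}
$$
For large $n$ we have $|\kappa|<1$, so that $W>0$. The selection density on $Q$ is $\omega_Q=W1_Q/\int_QW$.

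### 3.2 Recentering and matching

From the second part, compute
$$
\hat\eta(x)=\frac1{n'}\sum_iK_{j_0}(x,x_i),\qquad
\hat\mu_Q=\Big[\frac1{n'}\sum_i\omega_Q(x_i)\Big]_{1/M}^{M},
$$
where $[\cdot]_a^b$ denotes clipping to $[a,b]$. Define the recentered estimate
$$
\tilde\eta_Q=[\hat\eta+\beta_Q]_{1/(2M)}^{2M},
$$
where the constant $\beta_Q$ is chosen so that $\int\omega_Q\tilde\eta_Q=\hat\mu_Q$. Such a constant exists by continuity.

For each $Q$, draw $m'=\lfloor m/m_0\rfloor$ points $y_{Ql}$ with replacement from the third part, with probabilities proportional to $\omega_Q(x_i)$. Evaluate the model at these points only. Our estimator minimizes a pooled version of (2):
$$
\hat\tau=\arg\min_{\tau\in\Theta_\tau}\sum_Q\{r_Q(\tau)-1-\log r_Q(\tau)\},\qquad
r_Q(\tau)=\frac1{m'}\sum_{l=1}^{m'}\frac{\tilde\eta_Q(y_{Ql})}{q(y_{Ql};\tau)}.\tag{5}
$$
If $n_P>n'$, or if some $Q$ contains no candidate, set $\hat\tau=0$. These events have exponentially small probability.

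**Example.** If $d_\theta=0$ and $m=1$, then (5) gives $\hat c=\log p(y)-\log\tilde\eta(y)$. This is the candidate's formula at a selected observation.

## 4 Theoretical investigation of the selective estimator

We state the upper bound, then two lower bounds, and finally the consequence for density estimation. The proofs are in Appendix B.

### 4.1 Rate of convergence

**Theorem 1 (Upper bound).** Let $\epsilon$ be a sufficiently small constant. For all sufficiently large $n$ and all $m_0\le m\le N$,
$$
\sup_{\mathcal P}\mathrm E\|\hat\tau-\tau^*\|^2\lesssim\frac{n^{-2\nu/(2\nu+d)}}{m\,G(L)}.
$$

The following informal account explains the rate. Let $\Delta_j=(\Pi_j-\Pi_{j-1})\eta^*$. Each $W(x)$ is very noisy, but its mean given $t$ is exactly $\exp\{\sum_jt_j\Delta_j(x)\}$. Selection by $W$ therefore imitates an exponential tilt by the *true* details of $\eta^*$, even those too small to be estimated at any one location.

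A random tilt of range $\bar t_j$ reduces the contribution of level $j$ to the variance of the bias from $A_j^2$ to $A_j/\bar t_j$. There are enough candidates to realize the tilt as long as $\sum_j\bar t_j^2\sigma_j^2$ is a small multiple of $L$. The choice (3) divides this allowance optimally among the levels.

Since $A_j\sigma_j=n^{-1/2}2^{j(d/2-\nu)}$, the coarsest level dominates when $\nu>d/2$ and the finest dominates when $\nu<d/2$. At $\nu=d/2$, about $\log L$ levels contribute equally.

### 4.2 Optimality

In the remaining results, $M$ exceeds a constant depending on $(d,d_\theta,\nu)$. Let $\psi^*$ be the first coordinate of $\theta^*$ if $d_\theta\ge1$, and let $\psi^*=c^*$ if $d_\theta=0$.

**Theorem 2 (Lower bound).** For $1\le m\le N$, every estimator $\hat\psi$ with $m$ evaluations satisfies
$$
\sup_{\mathcal P}\mathrm E(\hat\psi-\psi^*)^2\gtrsim\frac{n^{-2\nu/(2\nu+d)}}{m\,G(L)}.
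$$
This remains true if an evaluation also returns all existing $x$-derivatives of the model at the chosen point.

The estimator (5) uses one batch of function values, all at observations. Thus sequential evaluation, derivatives, and evaluation away from the sample cannot improve the rate. The next result shows that the gain does require selection based on the data.

**Theorem 3 (No gain without selection).** Let $1\le m\le N$, and suppose that the evaluation points satisfy one of the following conditions:

1. They are chosen without using the sample, although they may depend on earlier answers.
2. They are observations whose indices are drawn in advance, independently of the sample.

Then every estimator, even one that uses all $n$ observations, satisfies
$$
\sup_{\mathcal P}\mathrm E(\hat\psi-\psi^*)^2\gtrsim m^{-1}n^{-2\nu/(2\nu+d)}.
$$

### 4.3 Density estimation at a chosen point

The case $m=1$ has a formulation that involves no model.

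**Corollary 4.** Let $(\hat x,\hat a)$ range over randomized functions of the sample with values in $\mathcal X\times\mathbb R$. Let $\eta^*$ range over the densities satisfying Assumption 1. Then, as $n\to\infty$,
$$
\inf_{\hat x,\hat a}\sup_{\eta^*}\mathrm E\{\hat a-\eta^*(\hat x)\}^2\asymp
\begin{cases}
(n\log n)^{-2\nu/(2\nu+d)}, & \nu<d/2,\\
(n\log n)^{-1/2}(\log\log n)^{3/2}, & \nu=d/2,\\
n^{-2\nu/(2\nu+d)}(\log n)^{-d/(2\nu+d)}, & \nu>d/2.
\end{cases}
$$

The classical squared-error rates are $n^{-2\nu/(2\nu+d)}$ at a fixed point and $(n/\log n)^{-2\nu/(2\nu+d)}$ in the supremum norm (Stone, 1980; Khasminskii, 1978). For $\nu<d/2$, choosing the point therefore gains exactly the factor that is lost when an adversary chooses it. For smoother densities the gain is smaller than that loss.

## 5 Conclusion

We have determined the minimax rate for estimating an unnormalized Hölder model from $n$ observations and $m$ evaluations. Matching the density ratio at selected observations attains it. A random subsample does not when $m=o(N)$.

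The results concern orders of magnitude, and we make no claim about the size of the gain at practical sample sizes. The estimator uses $\nu$, $\alpha$ and $M$. Adaptation to these quantities and the sharp constants remain open.

## Appendix A Notation

| Symbol | Meaning |
|---|---|
| $n$, $m$ | Sample size and number of evaluations |
| $N$, $L$ | $n^{d/(2\nu+d)}$ and $3+\log(N/m)$ |
| $v$ | $n^{-2\nu/(2\nu+d)}/G(L)$ |
| $A_j$, $\sigma_j$ | Bias and noise levels at resolution $j$ |
| $R_j$, $\Delta_j$ | $\eta^*-\Pi_j\eta^*$ and $R_{j-1}-R_j$ |
| $W$, $\omega_Q$ | Selection weight and its normalization on $Q$ |
| $\tilde\eta_Q$, $r_Q$ | Recentered density estimate and pooled ratio |

## Appendix B Proof of Theorems

### B.1 Upper bound

We first record some consequences of the definitions. We have
$$
2^{j_0}\asymp(n/L)^{1/(2\nu+d)},\qquad 2^{j_1}\asymp(nL)^{1/(2\nu+d)}.
$$
Summing the geometric series in (3), or counting its terms when $\nu=d/2$, gives $S^{3/2}L^{-1/2}\asymp v$. It follows that
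$$
\sigma_{j_0}^2+A_{j_1}^2\lesssim v,\qquad
\sum_j\frac{A_j}{\bar t_j}\lesssim\frac v\epsilon,\qquad
\sum_j\bar t_j^2\sigma_j^2\le\epsilon^2L,\qquad
\sum_j\bar t_jA_j\lesssim\epsilon L.\tag{6}
$$
The last bound uses $\bar t_j\le\epsilon L^{1/2}/\sigma_j$ and the geometric decay of $A_j/\sigma_j$. The same inequality gives $|\kappa|\lesssim L^{1/2}\sigma_{j_1}$, which tends to zero uniformly in $m$.

Finally, $2^{j_0d}\ge N/L$ gives $v\gtrsim N/(nL)$, and hence
$$
\frac vm\gtrsim\frac{e^L}{nL}\gtrsim\frac{e^{L/2}}n.\tag{7}
$$

Fix a cube $Q$. Put $\bar W=\exp(\sum_jt_j\Delta_j)$. Let $\langle\cdot\rangle_t$ and $\mathrm{Var}_t$ denote the mean and variance under the density proportional to $\bar W1_Q$.

**Lemma B.1.** Averaging over $t$, we have $\mathrm E\,\mathrm{Var}_t(R_{j_0})\lesssim A_{j_1}^2+\sum_jA_j/\bar t_j$.

*Proof.* For $j_0<j\le j_1$,
$$
\mathrm{Var}_t(R_{j-1})-\mathrm{Var}_t(R_j)
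=\mathrm{Cov}_t(\Delta_j,R_{j-1}+R_j)
=\frac{\partial}{\partial t_j}\langle R_{j-1}+R_j\rangle_t .
$$
Average over $t_j\in[0,\bar t_j]$ with the other coordinates fixed. The result is at most $2\|R_{j-1}+R_j\|_\infty/\bar t_j\lesssim A_j/\bar t_j$. Now sum over $j$ and use $\|R_{j_1}\|_\infty\lesssim A_{j_1}$. ∎

**Proof of Theorem 1.** The loss $\|\hat\tau-\tau^*\|^2$ is bounded, so by (7) we may disregard events of probability $O(1/n)$. In particular, we may treat the points in (4) as a Poisson process of intensity $n'\eta^*/2$, independent of the other two parts. In Steps 1–3 we omit the subscript $Q$.

*Step 1: the selection density.* The product formula for a Poisson process gives
$$
\mathrm E\{W(x)\mid t\}=\bar W(x),\qquad
\mathrm E\{W(x)^2\mid t\}=\bar W(x)^2\exp\Big\{\frac{n'}2\int\kappa(x,y)^2\eta^*(y)\,dy\Big\}.
$$
By (6), $|\log\bar W|\lesssim\epsilon L$. By (6) and the orthogonality of the $D_j(x,\cdot)$, the exponent in the second formula is $O(\epsilon^2L)$. Fix $\epsilon$ so that both are at most $L/10$. Then
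$$
\bar W\ge e^{-L/10},\qquad \mathrm E(W^2\mid t)\le e^{3L/10}.
$$

Let $\mathcal G$ be the event $\int_QW\ge\frac12\int_Q\bar W$. Given $t$, the integrals of $W$ over distinct dyadic cubes of level $j_0$ are independent. For independent nonnegative variables $Y_i$, the inequality of Maurer (2003) states that
$$
\Pr\Big(\sum Y_i\le\sum\mathrm EY_i-u\Big)\le\exp\Big\{-u^2\Big/\Big(2\sum\mathrm EY_i^2\Big)\Big\}.
$$
Since $2^{j_0d}\ge N/L$ and $e^L\le e^3N$, it yields
$$
\Pr(\mathcal G^c)\le\exp\{-|Q|\,2^{j_0d}e^{-L/2}/8\}\lesssim1/n.
$$

On $\mathcal G$ we have $\omega\le2W/\int_Q\bar W$. Also, $\mathrm{Var}_\omega(R_{j_0})\le\int\omega\,(R_{j_0}-\langle R_{j_0}\rangle_t)^2$. Lemma B.1 and (6) therefore give
$$
\mathrm E\Big(1_{\mathcal G}\int\omega^2\Big)\lesssim e^{L/2},\qquad
\mathrm E\{1_{\mathcal G}\mathrm{Var}_\omega(R_{j_0})\}\le2\,\mathrm E\,\mathrm{Var}_t(R_{j_0})\lesssim v.\tag{8}
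$$

*Step 2: recentering.* Put $\mu=\int\omega\eta^*\in[1/M,M]$. We claim that
$$
\int\omega(\tilde\eta-\eta^*)^2\le\mathrm{Var}_\omega(\hat\eta-\eta^*)+C(\hat\mu-\mu)^2.\tag{9}
$$
If $|\hat\mu-\mu|>1/(2M)$, this holds because the left side is bounded. Otherwise $\eta'=\eta^*+\hat\mu-\mu$ takes values in $[1/(2M),2M]$, so clipping gives the pointwise inequality
$$
(\tilde\eta-\eta')^2\le(\tilde\eta-\eta')(\hat\eta+\beta-\eta').
$$
Integrate against $\omega$ and use $\int\omega(\tilde\eta-\eta')=0$. The Cauchy–Schwarz inequality gives $\int\omega(\tilde\eta-\eta')^2\le\mathrm{Var}_\omega(\hat\eta-\eta^*)$, which proves (9).

The second part of the sample is independent of $\omega$. Hence the conditional mean of $(\hat\mu-\mu)^2$ is $O(n^{-1}\int\omega^2)$, and that of $\int\omega(\hat\eta-\Pi_{j_0}\eta^*)^2$ is $O(\sigma_{j_0}^2)$. Combining these bounds with (6)–(9), we get
$$
\mathrm E\{1_{\mathcal G}(\hat\mu-\mu)^2\}\lesssim v/m,\qquad
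\mathrm E\Big\{1_{\mathcal G}\int\omega(\tilde\eta-\eta^*)^2\Big\}\lesssim v.\tag{10}
$$

*Step 3: resampling.* The function $\zeta=\tilde\eta/\eta^*-1$ is bounded, and $\int\omega\zeta\eta^*=\hat\mu-\mu$. Let $\mathbb P'$ be the empirical measure of the third part. Conditionally on everything except the resampling, the mean of $\{r(\tau^*)-1\}^2$ is at most
$$
\Big(\frac{\mathbb P'\omega\zeta}{\mathbb P'\omega}\Big)^2+\frac1{m'}\,\frac{\mathbb P'\omega\zeta^2}{\mathbb P'\omega}.
$$
Now condition only on $\omega$ and the second part. Chebyshev's inequality bounds the probability of $\mathbb P'\omega<1/(2M)$ by $Cn^{-1}\int\omega^2$. Moreover,
$$
\mathrm E(\mathbb P'\omega\zeta)^2\le(\hat\mu-\mu)^2+\frac Cn\int\omega^2,\qquad
\mathrm E\,\mathbb P'\omega\zeta^2\le M\int\omega(\tilde\eta-\eta^*)^2.
$$
Taking expectations and using (7), (8) and (10), we obtain
$$
\mathrm E\{r_Q(\tau^*)-1\}^2\lesssim v/m.\tag{11}
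$$

*Step 4: from ratios to parameters.* Put $u=\log q(\cdot;\hat\tau)-\log q(\cdot;\tau^*)$. Because $\tilde\eta_Q>0$, the number $u_Q=\log r_Q(\tau^*)-\log r_Q(\hat\tau)$ lies between $\inf_Qu$ and $\sup_Qu$.

By the choice of partition, $u$ oscillates by at most $(4M)^{-1/2}\|\hat\tau-\tau^*\|$ on each $Q$. When $d_\theta=0$, it is constant. Assumption 2 and the triangle inequality in $L^2$ give
$$
\frac1{m_0}\sum_Qu_Q^2\ge\frac{\|\hat\tau-\tau^*\|^2}{4M}.
$$

Each $r_Q(\tau^*)$ lies in $[1/(2M^2),2M^2]$. The loss (5) at $\hat\tau$ is no larger than at $\tau^*$, so each $r_Q(\hat\tau)$ also lies in a fixed compact subset of $(0,\infty)$. On such a set, $r-1-\log r\asymp(\log r)^2\asymp(r-1)^2$. Thus
$$
\sum_Qu_Q^2\lesssim\sum_Q\{r_Q(\tau^*)-1\}^2,
$$
and (11) completes the proof. ∎

### B.2 Lower bounds

The smoothness constraint forces us to use a prior with bounded coefficients. An unusual sample can push the posterior of a coefficient against the edge of its range, where the information is large. The next lemma controls this effect.

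**Lemma B.2.** Let $a$ have density proportional to $(A^2-a^2)^4e^{h(a)}$ on $(-A,A)$. Suppose that $h'\le\Lambda$ on $[A/2,A]$ and $h'\ge-\Lambda$ on $[-A,-A/2]$, where $\Lambda\ge0$. Then
$$
\mathrm E\{(A-a)^{-2}+(A+a)^{-2}\}\lesssim A^{-2}+\Lambda^2 .
$$

*Proof.* Put $r=\min(A/2,1/\Lambda)$, and let $\pi$ be the density of $A-a$. For $0<u<r/2\le u'\le r$, we have $h(A-u)\le h(A-u')+1$. Hence $\pi(u)\lesssim(u/r)^4\pi(u')$. Averaging over $u'$ gives $\pi(u)\lesssim u^4/r^5$ on $(0,r/2)$, so $\mathrm E(A-a)^{-2}\lesssim r^{-2}$. The other term is symmetric. ∎

**Proof of Theorem 2.** The minimax risk is nonincreasing in $n$, and multiplying $n$ by a constant changes $v$ by a bounded factor. We may therefore assume that $n$ and $N/m$ exceed any prescribed constants.

*Step 1: levels and splines.* Define a set of consecutive levels by
$$
\mathcal J=\begin{cases}
\{j_1\},&\nu<d/2,\\
\{j:L^{-1/4}\le A_j/\sigma_j\le L^{1/4}\},&\nu=d/2,\\
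\{j_0\},&\nu>d/2.
\end{cases}
$$
Let $j_-$ and $j_+$ be its smallest and largest elements. Put $J=|\mathcal J|$ and $\lambda=(L/J)^{1/2}\ge1$. In the critical case, $J\asymp\log L$. In all three cases, $A_j\sigma_j$ is constant on $\mathcal J$, and for $j\in\mathcal J$,
$$
\lambda^{-1}\lesssim A_j/\sigma_j\lesssim\lambda,\qquad N/L\lesssim2^{jd}\lesssim NL.
$$
For a large constant $\Gamma\ge1$, to be fixed in Step 3, set $\gamma^2=A_j\sigma_j/(\Gamma\lambda)$. Then
$$
\gamma\lesssim\min(A_j,\sigma_j)\quad(j\in\mathcal J),\qquad J\gamma^2\asymp v.\tag{12}
$$

Let $\varphi_{jk}(x)=\varphi(2^jx-k)$, where $\varphi$ is the tensor-product cardinal B-spline of degree $\lfloor\nu\rfloor+2$. We keep the indices whose closed supports meet $\mathcal X$. We use three standard properties (Chui, 1992, Chapter 4):

- At each level, the splines are nonnegative and sum to one, and their supports have bounded overlap.
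- The spline coefficients of an affine function are its values at the centers of the supports.
- A spline of level $j$ can be rewritten at level $j+1$. The new coefficient of $\varphi_{j+1,k'}$ is a convex combination of the coefficients of those $\varphi_{jk}$ whose supports contain the support of $\varphi_{j+1,k'}$.

*Step 2: the prior.* For $j\in\mathcal J$, draw independent coefficients $a_{jk}\in(-A_j,A_j)$ with density proportional to $e^{-U_j}$, where
$$
U_j(a)=\frac{a^2}{2\gamma^2}-4\log(A_j^2-a^2).
$$
Draw $b$ independently, with density proportional to $(1-b^2)^4$ on $(-1,1)$. Put
$$
g_a=\sum_{j\in\mathcal J}\sum_ka_{jk}\varphi_{jk},\qquad \eta_a=e^{g_a}\Big/\int e^{g_a}.
$$

If $d_\theta=0$, put $s\equiv1$ and $p=\exp(g_a-bs)$. Then $\psi^*=\log\int e^{g_a}-b$.

If $d_\theta\ge1$, put $s(x)=(1+x^{(1)})/3$, where $x^{(1)}$ is the first coordinate, and take
$$
p(x;\theta)=\exp\Big\{g_a(x)-bs(x)+\sum_{l=1}^{d_\theta}\theta_ls(x)^l\Big\},\qquad \theta^*=(b,0,\dots,0).
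$$
Then $\psi^*=b$. In both cases the true density is $\eta_a$, and Assumption 2 holds for large $M$.

To check Assumption 1, note first that
$$
\|\eta_a-1\|_\infty\lesssim\|g_a\|_\infty\lesssim A_{j_-}\lesssim\lambda\sigma_j\qquad(j\in\mathcal J),\tag{13}
$$
and that $A_{j_-}\to0$. Consider a cube of side $h$, and put $r=\lfloor\nu\rfloor+1$. Deleting the levels with $2^j>1/h$ changes $e^{g_a}$ by $O(h^\nu)$. For $1\le i\le r$, the derivatives of order $i$ of the remaining sum are bounded by a constant times
$$
\sum_{1\le2^j\le1/h}2^{j(i-\nu)}\lesssim h^{-(r-\nu)i/r}.
$$
The derivatives of order $r$ of its exponential are therefore $O(h^{\nu-r})$. Taylor's theorem gives Assumption 1.

*Step 3: unusual parts of the sample.* Define
$$
z_{jk}=\sigma_j\Big\{\sum_{i=1}^n\varphi_{jk}(x_i)-n\int_{\mathcal X}\varphi_{jk}\Big\}.
$$
By (13), there is a constant $C_1$, independent of $\Gamma$, such that
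$$
n\sigma_j\Big|\int\varphi_{jk}(\eta_a-1)\Big|\le C_1\lambda\quad\text{for every }a.\tag{14}
$$
Take $\Gamma\ge8C_1$, and introduce the following terms, all of which depend only on the sample:

- An index $(j,k)$ is *good* if $|z_{jk}|\le\Gamma\lambda/4$.
- Level $j$ is *good at $x$* if all its splines whose supports contain $x$ are good.
- A point $x\in\mathcal X$ is *exceptional* if fewer than $J/2$ levels are good at $x$.

Let $\mathcal E$ be the set of indices of level $j_+$ whose supports contain an exceptional point. We claim that, for large $\Gamma$,
$$
\mathrm E\sum_{(j,k)\in\mathcal E}(1+z_{jk}^2)\lesssim m/J.\tag{15}
$$

Fix an index of level $j_+$. Its support meets a bounded number of supports at each level. If the index belongs to $\mathcal E$, we can choose a set $I$ of these neighbors, from distinct levels and with $|I|>J/2$, together with signs such that
$$
\sum_I\pm z_{jk}\ge|I|\,\Gamma\lambda/4.
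$$
There are at most $C^J\le C^L$ choices of $I$ and the signs.

For one such choice, put $F=\sum_I\pm\sigma_j\varphi_{jk}$. We have $\|F\|_\infty\lesssim\sigma_{j_+}$. We also have $n\int F^2\lesssim|I|$, because
$$
n\sigma_j\sigma_{j'}\int\varphi_{jk}\varphi_{j'k'}\le2^{-|j-j'|d/2}.
$$
Given $a$, the mean of $\sum_I\pm z_{jk}$ is at most $|I|\Gamma\lambda/8$ by (14). For large $n$ we have $\Gamma\lambda\sigma_{j_+}\le1$. Bernstein's inequality then bounds the probability of this choice by
$$
\exp(-\Gamma^2\lambda^2|I|/C)\le\exp\{-\Gamma^2L/(2C)\},
$$
with $C$ independent of $\Gamma$. Fix $\Gamma$ so that the union bound is at most $e^{-6L}$.

Given $a$, the variable $z_{jk}$ has mean $O(\lambda)$, variance $O(1)$ and bounded independent summands. Thus $\mathrm Ez_{jk}^4\lesssim L^2$. By the Cauchy–Schwarz inequality, the left side of (15) is $O(NL^2e^{-3L})$. Since $N\le me^L$ and $J\le L$, this proves (15).

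*Step 4: a direction that the evaluations do not detect.* Let $\mathcal A$ be the set of indices whose supports contain an evaluation point. It has $O(m)$ elements at each level. We construct a spline $\phi$ that equals $s$ near every evaluation point.

Start with the coefficients $u_{j_-k}\in[0,1]$ of $s$ at level $j_-$. For $j=j_-,\dots,j_+$ in turn, put
$$
\delta'_{jk}=\min(u_{jk},2/J)\,1\{(j,k)\in\mathcal A\text{ and }(j,k)\text{ is good}\}.
$$
Subtract $\delta'_{jk}$ from $u_{jk}$ and, if $j<j_+$, rewrite the remainder at level $j+1$. All coefficients stay in $[0,1]$. At the end, let $\delta''_{j_+k}$ be the remaining coefficient if $(j_+,k)\in\mathcal A$, and let all other entries of $\delta''$ be zero.

Put $\delta=\delta'+\delta''$ and $\phi=\sum\delta_{jk}\varphi_{jk}$. Then $0\le\phi\le s$, and $\phi=s$ in a neighborhood of every evaluation point.

For an evaluation point $x$, follow the largest remaining coefficient among the splines whose supports contain $x$. Rewriting at the next level cannot increase it. Each level that is good at $x$ either lowers it by $2/J$ or makes it zero. It therefore ends at zero unless $x$ is exceptional. Thus $\delta''$ is supported on $\mathcal E$, and
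$$
\delta_{jk}^2\le\frac8{J^2}\,1\{(j,k)\in\mathcal A\text{ and good}\}+2\cdot1\{(j,k)\in\mathcal E\}.\tag{16}
$$

Fix the sample and the estimator's random seed, and consider the direction $V=(1,\delta)$ in the space of $(b,a)$. Moving along $V$ changes $g_a-bs$ by a multiple of $\phi-s$, which vanishes near all evaluation points. By induction over the evaluations, such a move changes neither the points nor the answers. Hence it changes neither $\hat\psi$ nor $V$.

The direction $V$ is determined by the sample and $\mathcal A$, so for a fixed sample it takes finitely many values. The set on which it takes a given value is a union of full chords of the prior's support, parallel to that value.

Let $\rho$ be the joint density of $(b,a)$ and the sample. Along each chord, $\rho$ and $\partial_V\rho$ vanish at the endpoints. Integration by parts along the chords and Fubini's theorem give
$$
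\mathrm E\{(\hat\psi-\psi^*)\,\partial_V\log\rho\}=\mathrm E\,\partial_V\psi^*,\qquad
\mathrm E(\partial_V\log\rho)^2=\mathrm E(-\partial_V^2\log\rho)=:\mathcal I .
$$
If $d_\theta\ge1$, then $\partial_V\psi^*=1$. If $d_\theta=0$, then $\partial_V\psi^*=\int\phi\eta_a-1\le-1/2$, because the support of $\phi$ has volume $O(m2^{-j_-d})=O(mL/N)$, which is small. In both cases, the Cauchy–Schwarz inequality gives
$$
\mathrm E(\hat\psi-\psi^*)^2\ge1/(4\mathcal I).\tag{17}
$$

*Step 5: the information.* Direct differentiation gives
$$
\mathcal I=O(1)+n\,\mathrm E\,\mathrm{Var}_{\eta_a}(\phi)+\mathrm E\sum_{j,k}\delta_{jk}^2U_j''(a_{jk}),\tag{18}
$$
where the first term comes from the prior of $b$.

For the second term, bounded overlap and (12) yield
$$
\sqrt n\,\|\phi\|_2\lesssim\frac{\sqrt m}J\sum_{j\in\mathcal J}\frac1{\sigma_j}+\frac{|\mathcal E|^{1/2}}{\sigma_{j_+}}
\lesssim\frac{\sqrt m/J+|\mathcal E|^{1/2}}\gamma .
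$$
By (15), this term is $O(m/(J\gamma^2))$.

For the third term, fix $(j,k)$. Condition on the sample, the seed, $b$, and all coefficients other than $a_{jk}$. This determines both indicators in (16). Indeed, no answer depends on $a_{jk}$ until an evaluation point first falls in the support of $\varphi_{jk}$, so whether that happens does not depend on $a_{jk}$.

The conditional density of $a_{jk}$ has the form in Lemma B.2, with
$$
h'(a_{jk})=-\frac{a_{jk}}{\gamma^2}+\frac{z_{jk}}{\sigma_j}-n\int\varphi_{jk}(\eta_a-1).
$$
Here $A_j/(2\gamma^2)=\Gamma\lambda/(2\sigma_j)$. By (14), the lemma applies with $\Lambda=0$ for a good index, and with $\Lambda=|z_{jk}|/\sigma_j$ for any index. Moreover,
$$
U_j''(a)=\gamma^{-2}+4(A_j-a)^{-2}+4(A_j+a)^{-2}.
$$
By (12), the conditional mean of $U_j''(a_{jk})$ is therefore $O(\gamma^{-2})$ for a good index, and $O(\gamma^{-2}(1+z_{jk}^2))$ in general.

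Using (15), (16) and $|\mathcal A|\lesssim mJ$, we find that the third term in (18) is also $O(m/(J\gamma^2))$. Hence $\mathcal I\lesssim m/v$ by (12). The prior is supported on $\mathcal P$, so (17) proves the theorem. ∎

**Proof of Theorem 3.** Again assume that $n$ and $N/m$ are large. Use the prior above with a single level $j$ such that $A_j\asymp\sigma_j$, and with $\gamma=A_j$. Then $2^{jd}\asymp N$ and $\gamma^2\asymp n^{-2\nu/(2\nu+d)}$.

Let $\delta_{jk}$ be the coefficient of $s$ when $(j,k)\in\mathcal A$, and zero otherwise. Relations (17) and (18) hold as before, and $n\|\phi\|_2^2\lesssim m/\gamma^2$. Lemma B.2 with $\Lambda=0$ gives $\mathrm EU_j''(a_{jk})\lesssim\gamma^{-2}$.

Under condition 1, the event $(j,k)\in\mathcal A$ is independent of $a_{jk}$. Under condition 2, its conditional probability given $(b,a)$ is $O(m2^{-jd})$. In both cases,
$$
\mathrm E\sum_{(j,k)\in\mathcal A}U_j''(a_{jk})\lesssim m/\gamma^2 .
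$$
Thus $\mathcal I\lesssim m/\gamma^2$, and (17) gives the claim. ∎

**Proof of Corollary 4.** Take $d_\theta=0$ and $m=1$, so that $L\asymp\log n$. The selected point $y$ and the value $\tilde\eta(y)$ are computed from the sample alone. Since $r_{\mathcal X}(\tau^*)=\tilde\eta(y)/\eta^*(y)$, inequality (11) gives the upper bound. On the exponentially rare events where $y$ is undefined, we report any point and the value one.

Conversely, take any $(\hat x,\hat a)$. Evaluate the model at $\hat x$ and put $\hat c=\log p(\hat x)-\log[\hat a]_{1/M}^M$. Then $|\hat c-c^*|\le M|\hat a-\eta^*(\hat x)|$, so Theorem 2 gives the lower bound. ∎
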